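# Thompson Sampling with the Gram Matrix of All Arms: Exact Regret Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear contextual bandits, Thompson Sampling perturbs an estimate with noise shaped by the arms already played. Data-augmented variants shape the noise by the contexts of all arms instead. This paper determines, up to logarithmic factors, the regret attainable in this way around the ridge estimator. No symmetric parameter perturbation computed from the contexts has worst-case regret below $T^{4/7}$, and the Gram matrix of all arms attains this rate with an independent Cauchy draw for each arm. If the arms share one draw, the optimal rate with this matrix is $T^{2d/(3d+1)}$ in dimension $d$. With many arms, the best exponent over all shared context-based perturbations is $2/3-\Theta(1/d)$. The lower bound argument also disproves the $\tilde O(d\sqrt T)$ guarantee stated for `HCSA+TS` by Kim (2025).

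**Keywords:** Thompson Sampling, data augmentation, Gram matrix, regret lower bound, Cauchy perturbation.

## 1 Introduction

In a linear contextual bandit, a learner repeatedly chooses one of $K$ context vectors and observes a noisy linear reward. Linear Thompson Sampling (`LinTS`) chooses by adding a random vector to the ridge estimator. Its covariance is proportional to the inverse Gram matrix of the played contexts, so a neglected direction keeps receiving large perturbations.

Doubly robust and data-augmented methods use the Gram matrix of all offered contexts instead (Kim et al., 2021; Kim, 2025). They also draw a separate parameter for each arm. The perturbation then no longer records which directions have been neglected. This raises two questions. *How small can the regret be when the perturbation is computed from the contexts alone? Does it matter whether the arms share a draw?*

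This paper answers both questions with matching upper and lower bounds. The best exponent of the horizon $T$ is $4/7$, and the design of Kim (2025) attains it once its Gaussian draws are replaced by suitably scaled Cauchy draws. Sharing the draw changes the best exponent for the same matrix to $2d/(3d+1)$, which approaches the exponent $2/3$ of forced exploration. The upper bounds allow adaptively chosen contexts, while the matching lower bounds need only a fixed set of arms.

Section 2 discusses earlier work and Section 3 states the problem. Section 4 defines the class of samplers and the proposed algorithm. Section 5 gives the regret bounds and the main lemmas, with the remaining proofs in Appendix A.

## 2 Related Literature

**Table 1.** Regret of Thompson Sampling by type of perturbation. The last three rows show only the dependence on $T$.

| Reference | Perturbation | Regret |
|---|---|---|
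| Agrawal and Goyal (2013); Abeille and Lazaric (2017) | Played arms | $\tilde O(d^{3/2}\sqrt T)$ |
| Gopalan (2026), fixed arm set | Played arms | $O(d\sqrt T)$ |
| Kim (2025) | All arms, arm-wise | $\tilde O(d\sqrt T)$ claimed; see Corollary 4 |
| **This work** | Best context-based | $\tilde\Theta(T^{4/7})$ |
| **This work** | All arms, shared | $\tilde\Theta(T^{2d/(3d+1)})$ |
| **This work**, many arms | Best context-based, shared | $T^{2/3-\Theta(1/d)}$ |

Kim et al. (2021) combine the Gram matrix of all arms with an inverse-probability-weighted estimator, assuming IID contexts with a positive minimum eigenvalue. Their estimator is not covered by the lower bounds below. Kim (2025) aims to remove these assumptions through hypothetical samples.

The closest negative result is due to Wei (2026). For adversarial linear bandits, that work exhibits an action set with short edges on which no fixed perturbation satisfies the usual stability inequality. This obstructs a method of analysis but does not give a regret lower bound. Theorem 3(a) also exploits a short edge. In multi-armed bandits, Cesa-Bianchi et al. (2017) show that Boltzmann exploration with a common monotone temperature schedule is suboptimal.

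Several ingredients of the proofs have precedents. Arm-wise Cauchy draws imitate inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). The regret decomposition through the support function follows Abeille and Lazaric (2017). Banihashem et al. (2023) combine anti-concentration with a maximal inequality to show that greedy learning fails. The conflict between regret and estimation for inferior arms is quantified by Simchi-Levi and Wang (2023) and Ma et al. (2026), and condition (ii) of Lemma 7 is a version of the latter's finite-price condition.

## 3 Linear Contextual Bandit Problem

### 3.1 Notations

Write $[n]=\{1,\dots,n\}$ and $\|x\|_M=\sqrt{x^\top Mx}$. Let $\|x\|$ be the Euclidean norm and $e_i$ the coordinate vectors. Define
$$\alpha_q:=\frac{2q}{3q+1},\qquad\text{so that }\alpha_2=\frac47 .$$

A *standard Cauchy vector* in $\mathbb R^d$ has density proportional to $(1+\|\zeta\|^2)^{-(d+1)/2}$. Its inner product with a unit vector is a standard Cauchy variable $\chi$, which satisfies
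$$\mathbb P(\chi>a)\le\frac1{\pi a}\quad(a>0),\qquad \mathbb P(\chi>a)\ge\frac1{4a}\quad(a\ge1).\tag{1}$$

### 3.2 Problem Formulation

Let $d\ge2$, and let the horizon $T\ge3$ be known. In round $t$ the environment presents $X_{1,t},\dots,X_{K,t}$ in the unit ball of $\mathbb R^d$, possibly depending on the past. Let $\mathcal H_t$ be the history including these contexts, and write $\mathbb E_t,\mathbb P_t$ for conditioning on it.

The learner selects $a_t$ and observes $Y_t=X_t^\top\theta_\star+\eta_t$, where $X_t:=X_{a_t,t}$ and $\|\theta_\star\|\le1$. The noise is centered and 1-sub-Gaussian given $\mathcal H_t$ and the learner's current draws. Put
$$h_t(w):=\max_kX_{k,t}^\top w,\qquad \Delta_{k,t}:=h_t(\theta_\star)-X_{k,t}^\top\theta_\star,\qquad R(T):=\sum_{t=1}^T\Delta_{a_t,t}.$$
For a fixed $\gamma\in(0,1]$, the ridge estimator is
$$\check\theta_t:=A_t^{-1}\sum_{s\le t}X_sY_s,\qquad A_t:=\gamma I_d+\sum_{s\le t}X_sX_s^\top .$$

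## 4 Proposed Method

Section 4.1 identifies what augmentation changes in `HCSA+TS`. This motivates the class of samplers in Section 4.2 and the algorithm in Section 4.3.

### 4.1 The Effect of Hypothetical Samples

In each round, `HCSA+TS` forms hypothetical contexts, one of which is the played context. Their cumulative Gram matrix $V_t^{\rm H}$ grows by $\sum_kX_{k,t}X_{k,t}^\top$ in an ordinary round. In a prescribed set of regularization rounds, which includes the first, it grows by $I_d+X_tX_t^\top$.

A hypothetical action is resampled until it equals the played context. Each trial succeeds with probability $\gamma$, regardless of the candidate arm. After success, each hypothetical context receives its ridge prediction as a pseudo-reward. The played context also receives its ridge residual divided by $\gamma$. The HCSA estimator is the least-squares fit to these pseudo-rewards.

**Lemma 1 (Closed form of the HCSA estimator).** *If resampling succeeds in rounds $1,\dots,t$, the HCSA estimator equals $\check\theta_t+(V_t^{\rm H})^{-1}\check\theta_t$.*

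*Proof.* The estimator is $(V_t^{\rm H})^{-1}\{V_t^{\rm H}\check\theta_t+\gamma^{-1}\sum_{s\le t}X_s(Y_s-X_s^\top\check\theta_t)\}$. By the ridge normal equations, the sum equals $\gamma\check\theta_t$. ∎

The augmentation therefore barely moves the estimator. Its main effect is on the covariance of the perturbation.

### 4.2 Blind Samplers

A *sampler* plays
$$a_t\in\arg\max_k X_{k,t}^\top(\widehat\theta_{t-1}+\xi_{k,t}),$$
where $\widehat\theta_{t-1}$ is $\mathcal H_t$-measurable and $\|\widehat\theta_t-\check\theta_t\|_{A_t}\le\kappa$ for all $t$, with $\kappa$ a constant.

The sampler is *blind* if, for every deterministic context sequence, each $\xi_{k,t}$ has conditional law $\nu_t$ given $\mathcal H_t$, where $\nu_t$ is symmetric about zero and nonrandom. The law $\nu_t$ may depend on $T$ and on the entire context sequence, including future contexts. The dependence between arms is unrestricted.

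The sampler is *shared* if $\xi_{k,t}=\xi_t$ for all $k$.

### 4.3 Cauchy Sampling with the Gram Matrix of All Arms

In each round, choose at most $N$ offered contexts $\{Z_{i,t}\}$ such that every offered context is a linear combination of them with coefficients in $[-1,1]$. Define
$$V_t:=I_d+\sum_{s\le t}\sum_iZ_{i,s}Z_{i,s}^\top .$$
Choosing all arms gives $N=K$ and the *all-arm Gram matrix*. Choosing a maximum-volume basis of their span gives $N=d$, by Cramer's rule. The latter is the barycentric spanner of Awerbuch and Kleinberg (2004).

**Algorithm 1** (scale $v>0$, ridge parameter $\gamma=1$). In each round $t$:

1. Observe the contexts and update $V_t$.
2. Draw standard Cauchy vectors $\zeta_{k,t}$. The *arm-wise* version draws them independently and uses the all-arm Gram matrix. The *shared* version uses one vector for all $k$.
3. Set $\xi_{k,t}=vV_t^{-1/2}\zeta_{k,t}$ and play a maximizer of $X_{k,t}^\top(\check\theta_{t-1}+\xi_{k,t})$.

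Both versions are blind, with $\kappa=0$.

## 5 Regret Analysis

**Theorem 2 (Regret upper bounds).** *The following hold for arbitrary adaptive contexts.*

*(a) The arm-wise version with $v=(d^3T/K^3)^{1/14}$ satisfies*
$$\mathbb ER(T)=\tilde O\big(d^{5/7}K^{2/7}T^{4/7}\big).$$

*(b) The shared version with $v=T^{(d-1)/(6d+2)}$ satisfies*
$$\mathbb ER(T)\le C(\log T)^C\,T^{\alpha_d},$$
*where $C$ depends only on $d$ and $N$. With a barycentric spanner, the bound is independent of $K$.*

**Theorem 3 (Regret lower bounds).** *Let the noise be IID standard Gaussian or IID Rademacher, and let $T\ge T_0(d,\gamma,\kappa)$. In each case below, there is a deterministic context sequence on which every sampler of the stated type has, for some $\theta_\star$,*
$$\mathbb ER(T)\ge T^{\alpha_q}/\log^2T .$$

*(a) Blind samplers, with $q=2$. Four fixed arms in a plane suffice.*

*(b) Shared blind samplers of the form $\xi_t=V_t^{-1/2}\zeta_t$, where $V_t$ is the all-arm Gram matrix and $\zeta_t$ is rotation invariant, with $q=d$. A fixed set of $2d$ arms suffices.*

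*(c) Shared blind samplers in dimension $d\ge4$, with $q=\lfloor d/2\rfloor+1$. Here $K=O(T^{1/3})$, and all contexts have norm at least $1/2$.*

The constructions in (a) and (b) can be padded with zero arms. Thus the exponent $4/7$ is exact for every fixed $d\ge2$ and $K\ge4$, and the exponent $\alpha_d$ is exact for every fixed $K\ge2d$. Part (b) covers Gaussian draws with any variance schedule. By part (c) and Theorem 2(b), the best exponent of a shared blind sampler over arbitrary finite arm sets lies between $\alpha_{\lfloor d/2\rfloor+1}$ and $\alpha_d$.

**Corollary 4 (Regret of `HCSA+TS`).** *Fix $\gamma\in(0,1)$ and any deterministic exploration parameters. For large $T$, there is an instance with four fixed arms in $\mathbb R^2$ on which the expected regret of `HCSA+TS`, given that resampling always succeeds, is at least $T^{4/7}/\log^2T$.*

With confidence parameter $1/T$, this contradicts the regret theorem of Kim (2025). The proof there treats the accepted hypothetical actions as unconditioned draws. In fact they all equal the played context, an event of probability $\gamma^t$ under the unconditioned law.

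The upper bounds rest on a self-normalized bound for $V_t$ (Section 5.1) and an inequality between regret and prediction error (Section 5.2). The lower bounds rest on persistent underestimation of the optimal arm (Section 5.3).

### 5.1 A Self-Normalized Bound with the Gram Matrix of All Arms

Define
$$u_t:=\theta_\star-\check\theta_{t-1},\quad r_t:=\|u_t\|_{V_t},\quad L_t:=\sum_i\|Z_{i,t}\|_{V_t^{-1}},\quad D:=Nd\log(1+NT).$$
Every arm satisfies $\|X_{k,t}\|_{V_t^{-1}}\le L_t$. Since $\sum_i\|Z_{i,t}\|^2_{V_t^{-1}}\le\log\det V_t-\log\det V_{t-1}$, the Cauchy–Schwarz inequality gives
$$\sum_{t\le T}L_t^2\le D.\tag{2}$$
For the shared version, $\lesssim$ hides factors $C(\log T)^C$ with $C$ depending only on $d$ and $N$.

**Lemma 5 (Self-normalized bound).** *There are events $\mathcal G_t\in\mathcal H_t$ with $\mathbb P(\mathcal G_t^c)\le2/T$, and a deterministic $B$, such that the following hold on $\mathcal G_t$.*

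*(a) For the arm-wise version with $v^2D\le T$, one has $r_t\le B$, where $B^2=\tilde O(d^{3/2}\sqrt{KT}/v)$.*

*(b) For the shared version with $1\le v\le\sqrt T$, one has $r_t^2\lesssim1+\|\theta_\star\|_{V_t}/v$. In particular $r_t\le B$, where $B^2\lesssim\sqrt T/v$.*

The proof is in Appendix A.2. At the scales in Theorem 2, $B^2$ times the regret bound is $\tilde O(T)$ for fixed $d$ and $K$. This agrees with the trade-off of Simchi-Levi and Wang (2023).

### 5.2 From Prediction Error to Regret

Let $W_t:=\max_k|X_{k,t}^\top\xi_{k,t}|$ and $\mathcal I_t:=\mathbb E_t(X_t^\top u_t)^2$.

**Lemma 6 (Instantaneous regret).** *Under the conditions of Lemma 5, on $\mathcal G_t$, the arm-wise version satisfies*
$$\Delta_{a_t,t}\le|X_t^\top u_t|+2\min\{1,W_t\}+vL_t+(6B\,\mathcal I_t/v)^{1/2},$$
*and the shared version satisfies*
$$\Delta_{a_t,t}\lesssim|X_t^\top u_t|+\min\{1,W_t\}+vL_t+\big(B^{d-1}L_t^{d-2}\,\mathcal I_t/v\big)^{1/d}.$$

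The proof is in Appendix A.3.

*Proof of Theorem 2.* The events $\mathcal G_t^c$ contribute at most $4$ to the expected regret. Inequality (6) in Appendix A.1 gives $\mathbb E\sum_t\mathcal I_t=O(d\log T)$, so $\mathbb E\sum_t|X_t^\top u_t|=\tilde O(\sqrt{dT})$.

In both versions, $W_t\le\sum_iv\|Z_{i,t}\|_{V_t^{-1}}|\chi_i|$ for standard Cauchy variables $\chi_i$. Integrating (1) gives $\mathbb E\min\{1,\sigma|\chi|\}\le(NT)^{-1}+\sigma\log(NT)$. Hence (2) yields
$$\mathbb E\sum_t\big(\min\{1,W_t\}+vL_t\big)\le1+2v\sqrt{DT}\log(NT).$$

For (a), suppose first that $v^2D\le T$. Lemma 6 and Cauchy–Schwarz give
$$\mathbb ER(T)=\tilde O\Big(\sqrt{dT}+v\sqrt{KdT}+\sqrt{dTB/v}\Big).$$
At the stated $v$, the last two terms are both $\tilde O(d^{5/7}K^{2/7}T^{4/7})$. If $v^2D>T$, the same conclusion follows from $R(T)\le2T<2v\sqrt{DT}$.

For (b), Hölder's inequality gives
$$\sum_t\mathcal I_t^{1/d}L_t^{(d-2)/d}\le\Big(\sum_t\mathcal I_t\Big)^{1/d}D^{(d-2)/(2d)}\sqrt T .$$
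By Jensen's inequality, $\mathbb ER(T)\lesssim\{v+(B^{d-1}/v)^{1/d}\}\sqrt T$. The stated $v$ satisfies $B^{d-1}/v\lesssim v^d$ and $v\sqrt T=T^{\alpha_d}$. ∎

For arm-wise draws, the obstruction to $\sqrt T$ regret comes from short contexts. Appendix A.3 shows that the arm-wise version attains $\tilde O(d^{3/4}\sqrt{KT})$ when all contexts contain a constant intercept. Theorem 3(c) shows that shared draws suffer even when no context is short.

### 5.3 Persistent Underestimation of the Optimal Arm

For the lower bounds, asymptotic notation refers to $T\to\infty$, with constants depending on $d,\gamma,\kappa$. Given $q\ge2$, set
$$\delta:=T^{-1/(3q+1)},\quad r:=\delta^q,\quad\varepsilon:=r\delta,\quad n:=\lceil\varepsilon^{-2}\rceil,\quad\bar R:=\frac{T^{\alpha_q}}{\log^2T}.$$
These choices satisfy
$$T^{\alpha_q}=\varepsilon T=r^{-2},\qquad n\log T=o(T),\qquad \bar R/r=o\big(n\,\delta^{2-q}\big).\tag{3}$$

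**Lemma 7 (Underestimation).** *Consider any sampler, blind or not, on an instance with deterministic contexts, noise as in Theorem 3, and $\mathbb ER(T)\le\bar R$. Suppose a context vector $z$ and a unit vector $e$ satisfy:*

*(i) $\delta/2\le z^\top e\le\delta$;*

*(ii) $(X_{k,t}^\top e)^2\le4\Delta_{k,t}$ whenever $X_{k,t}\ne z$;*

*(iii) in at least $T/2$ rounds, every offered context other than $z$ has gap at least $\varepsilon/4$.*

*Then for large $T$, with probability at least a constant $c_0>0$, there are $n$ rounds in which*
$$X_t=z\qquad\text{and}\qquad z^\top(\widehat\theta_{t-1}-\theta_\star)\le-2\varepsilon .$$

The proof is in Appendix A.4. In the constructions, each of these plays requires a perturbation of size at least $r$. Only a fraction $O(\delta^{q-2})$ of such perturbations select $z$. Under other parameters, each such perturbation costs regret of order $r$, so a blind sampler can afford only $O(\bar R/r)$ of them. By (3), this is too few. Appendices A.5 and A.6 carry out this argument.

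## 6 Conclusion

The Gram matrix of all arms supports sublinear regret under arbitrary contexts. With arm-wise Cauchy draws, it attains the best exponent of any blind sampler. It cannot replace the record of which arms were played, since that exponent is $4/7$ and rises to $2d/(3d+1)$ when the draw is shared.

The optimal dependence on $d$ and $K$ in Theorem 2(a) remains open. So does the exact exponent, within $[\alpha_{\lfloor d/2\rfloor+1},\alpha_d]$, for general shared blind samplers with many arms.

## Appendix A. Missing Proofs

### A.1 Standard Inequalities

By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-1/T$,
$$\|\check\theta_t-\theta_\star\|_{A_t}\le\beta:=1+\sqrt{2\log T+d\log(1+T/\gamma)}\qquad\text{for all }t\le T.\tag{4}$$

Let $M_s:=\mathbb E_s[X_sX_s^\top]$. Apply the matrix Chernoff inequality for adapted sequences (Tropp, 2011; stated in this form in Kim, 2025) and a union bound. With probability at least $1-1/T$,
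$$\sum_{s\le t}X_sX_s^\top\succeq(1-e^{-1})\sum_{s\le t}M_s-\log(dT^2)I_d\qquad\text{for all }t\le T.\tag{5}$$

Every sampler also satisfies
$$\mathbb E\sum_{t\le T}\{X_t^\top(\widehat\theta_{t-1}-\theta_\star)\}^2\le C_{\gamma,\kappa}\,d\log T.\tag{6}$$
To prove (6), put $\ell_t=\|X_t\|^2_{A_{t-1}^{-1}}\le1/\gamma$. The log-determinant bound gives $\sum_t\ell_t/(1+\ell_t)\le d\log(1+T/\gamma)$. The ridge identity (Zhdanov and Kalnishkan, 2013) gives
$$\sum_t\frac{(X_t^\top u_t+\eta_t)^2}{1+\ell_t}=\min_w\Big\{\sum_t(Y_t-X_t^\top w)^2+\gamma\|w\|^2\Big\}\le\sum_t\eta_t^2+1 .$$
The cross terms have mean zero, and the conditional noise variance is at most one. Therefore
$$\mathbb E\sum_t\frac{(X_t^\top u_t)^2}{1+\ell_t}\le1+d\log(1+T/\gamma).$$
Together with $\{X_t^\top(\widehat\theta_{t-1}-\check\theta_{t-1})\}^2\le\kappa^2\ell_t$, this proves (6).

### A.2 Proof of Lemma 5

Let $\mathcal G_t$ be the event that (4) and (5) hold through round $t-1$. Since $\gamma=1$, on this event every $j\le t$ satisfies
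$$\|u_j\|\le\beta,\qquad Q_j:=\sum_{s\le j}u_j^\top M_su_j\le3\beta^2\log(dT^2).\tag{7}$$
Rounds in which all contexts vanish can be ignored throughout.

**(a)** Put $\sigma_{k,s}=v\|X_{k,s}\|_{V_s^{-1}}$ and $\widehat\Delta_{k,s}=h_s(\check\theta_{s-1})-X_{k,s}^\top\check\theta_{s-1}$. Arm $k$ is played if its score perturbation exceeds $\widehat\Delta_{k,s}+vL_s$ and all the others are at most $vL_s$. By (1) and a union bound, the second event has probability at least $1-1/\pi$. Independence gives
$$\mathbb P_s(a_s=k)\ge\frac{\sigma_{k,s}}{6(\widehat\Delta_{k,s}+vL_s)}.\tag{8}$$

Suppose $r_t^2>2\beta^2$, as otherwise the claim holds. Let $y_{k,s}=|X_{k,s}^\top u_t|$ and $b_s=4\beta+vL_s$. For $s\le t$, one has $\sigma_{k,s}\ge vy_{k,s}/r_t$ and $\widehat\Delta_{k,s}\le4\beta$. By (8) and Hölder's inequality,
$$Q_t\ge\frac v{6r_t}\sum_{s\le t,\,k}\frac{y_{k,s}^3}{b_s}\ge\frac v{6r_t}\,\frac{\big(\sum_{s\le t,\,k}y_{k,s}^2\big)^{3/2}}{\big(K\sum_{s\le t}b_s^2\big)^{1/2}} .$$
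Here $\sum y_{k,s}^2=r_t^2-\|u_t\|^2\ge r_t^2/2$ and $\sum b_s^2\le32\beta^2T+2v^2D\le34\beta^2T$. Inequality (7) now gives $r_t^2=O(\beta^3\log(dT^2)\sqrt{KT}/v)$.

**(b)** In round $s$, measure lengths, orthogonality and volumes of parameters in the inner product given by $V_s$. The Cauchy density shows that any Borel set $S$ within distance $\rho\ge v$ of $\check\theta_{s-1}$ satisfies
$$\mathbb P_s(\check\theta_{s-1}+\xi_s\in S)\ge c_d\,v\,\mathrm{vol}(S)/\rho^{d+1}.\tag{9}$$

Put $\bar r=\max_{j\le t}r_j$ and $\rho=v+\|\theta_\star\|_{V_t}+\bar r$. Then $\|\check\theta_{s-1}\|_{V_s}\le\rho$ for all $s\le t$.

Fix $s\le j\le t$ and let $H_s=\max_k|X_{k,s}^\top u_j|$. If $H_s>0$, choose $u\in\{u_j,-u_j\}$ with $h_s(u)=H_s$. Consider the cylinder
$$w=\lambda\frac u{\|u\|_{V_s}}+z,\qquad\lambda\in[\rho,2\rho],\quad z\perp u,\quad\|z\|_{V_s}\le\frac{\rho H_s}{4L_s\|u\|_{V_s}} .$$
The term $z$ changes each score by at most $L_s\|z\|_{V_s}$. Hence any arm $x$ maximizing $x^\top w$ has $x^\top u\ge H_s/2$. The cylinder lies within distance $4\rho$ of $\check\theta_{s-1}$. Since $\|u\|_{V_s}\le r_j$, inequality (9) gives
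$$u_j^\top M_su_j\gtrsim\frac v\rho\,\frac{H_s^{d+1}}{(L_sr_j)^{d-1}} .$$
Sum over $s\le j$ and apply Hölder's inequality with (2):
$$Q_j\gtrsim\frac v\rho\,\frac{\big(\sum_{s\le j}H_s^2\big)^{(d+1)/2}}{r_j^{d-1}D^{(d-1)/2}} .$$

If $r_j^2>2\beta^2$, then $\sum_{s\le j}H_s^2\ge r_j^2/(2N)$, and (7) gives $r_j^2\lesssim\rho/v$. The same bound holds otherwise because $\rho\ge v$. Maximizing over $j$ and using $v\ge1$ yields
$$\bar r^2\lesssim1+\|\theta_\star\|_{V_t}/v+\bar r .$$
Solving this quadratic inequality proves the first claim. The second follows from $\|\theta_\star\|_{V_t}\le\sqrt{1+NT}$. ∎

### A.3 Proof of Lemma 6

Write $\check\theta=\check\theta_{t-1}$ and $u=u_t$, and let $x_\star$ be an optimal context. Put $g=\max\{0,h_t(\theta_\star)-h_t(\check\theta)\}$, so that $g\le L_tr_t$. The selection rule gives $X_t^\top\check\theta\ge h_t(\check\theta)-2W_t$. Since gaps are at most $2$,
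$$\Delta_{a_t,t}\le g+|X_t^\top u|+2\min\{1,W_t\}.\tag{10}$$
Assume $g>0$. With $\widehat\Delta_\star=h_t(\check\theta)-x_\star^\top\check\theta\ge0$, one has $x_\star^\top u=g+\widehat\Delta_\star$.

**Arm-wise version.** If $g\le vL_t$, then (10) suffices. Otherwise, (8) shows that $x_\star$ is played with probability at least
$$\frac{v\|x_\star\|_{V_t^{-1}}}{6\,x_\star^\top u}\ge\frac v{6B}.\tag{11}$$
Thus $\mathcal I_t\ge vg^2/(6B)$, which proves the claim.

For the intercept statement in Section 5.2, suppose one coordinate of every context equals a constant $c>0$. Then $\|x_\star\|_{V_t^{-1}}\ge c/\sqrt{1+KT}$, and the left side of (11) gives $g\le vL_t+6\mathcal I_t\sqrt{1+KT}/(cv)$. Summing (10) with $v=d^{1/4}$ gives $\tilde O(d^{3/4}\sqrt{KT})$.

**Shared version.** Use the inner product given by $V_t$, and put $\tau=\|\theta_\star\|_{V_t}$. If $\tau\le2r_t$, Lemma 5(b) implies $r_t\lesssim1$. So if $\tau\le2r_t$ or $r_t\le v$, then $g\lesssim vL_t$ and (10) suffices.

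Assume from now on that $\tau>2r_t>2v$. Decompose
$$u=\mu\,\theta_\star/\tau+u_\perp,\qquad u_\perp\perp\theta_\star,\quad|\mu|\le r_t,\quad p:=\|u_\perp\|_{V_t}.$$

*Case 1: $p\le r_t^2/\tau$.* Lemma 5(b) gives $p\lesssim1/\tau+1/v\lesssim1$. Moreover, $\check\theta=(1-\mu/\tau)\theta_\star-u_\perp$ with $1-\mu/\tau\ge1/2$. Comparing the perturbed scores of $X_t$ and $x_\star$ gives $\Delta_{a_t,t}\le4L_tp+4W_t$. The claim follows because gaps are at most $2$.

*Case 2: $p>r_t^2/\tau$.* Let $S$ consist of the vectors
$$w=\theta_\star+s\,\frac{\theta_\star}\tau+y\,\frac{u_\perp}p+z,\qquad s,y\in[0,r_t/2],\quad z\perp\{\theta_\star,u\},\quad\|z\|_{V_t}\le\frac g{8L_t}.$$
Each can be written as $w=a\theta_\star+bu+z$, where
$$a=1+\frac s\tau-\frac{y\mu}{p\tau}\ge\frac12,\qquad b=\frac yp\ge0 .$$
For any arm $x$ maximizing $x^\top w$,
$$a\,h_t(\check\theta)+(a+b)\,x^\top u+\frac g8\ \ge\ x^\top w\ \ge\ x_\star^\top w\ \ge\ a\,h_t(\theta_\star)+bg-\frac g8 .$$
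Hence $x^\top u\ge g/2$. The set $S$ lies within distance $3r_t$ of $\check\theta$ and has volume of order $r_t^2(g/L_t)^{d-2}$. By (9),
$$\mathcal I_t\gtrsim\frac{v\,g^d}{L_t^{d-2}r_t^{d-1}} .$$
Use $r_t\le B$, solve for $g$, and substitute into (10). ∎

### A.4 Proof of Lemma 7

Generate the noise of the successive plays of $z$ from one IID sequence, with partial sums $S(j)$. Put $M=2\kappa+7$. By the central limit theorem, $S(n)\le-(M+2)\sqrt n$ with probability bounded away from zero. Independently, Kolmogorov's inequality gives $\max_{n\le j\le2n}|S(j)-S(n)|\le2\sqrt n$ with probability at least $3/4$. So for some constant $c_0>0$, with probability at least $2c_0$,
$$S(j)\le-M\sqrt n\qquad\text{for all }n\le j\le2n.\tag{12}$$

Let $n_t$ count the plays of $z$ through round $t$, and define
$$J_t=\sum_{s\le t,\ X_s\ne z}(X_s^\top e)^2,\qquad U_t=\sum_{s\le t,\ X_s\ne z}(X_s^\top e)\eta_s .$$
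Condition (ii) gives $J_T\le4R(T)$ and $\mathbb EU_T^2\le4\bar R$. By the inequalities of Markov and Doob, with probability $1-o(1)$,
$$R(T)\le r^{-2}(\log T)^{-3/2},\qquad\max_t|U_t|\le r^{-1}(\log T)^{-1/2}.\tag{13}$$
For large $T$, the events (4), (12) and (13) hold together with probability at least $c_0$. Work on their intersection.

Put $w=\check\theta_t-\theta_\star$. The normal equations read $A_tw=\sum_{s\le t}X_s\eta_s-\gamma\theta_\star$. Their inner product with $e$ gives
$$(z^\top e)\{n_tz^\top w-S(n_t)\}=U_t-\gamma e^\top\theta_\star-\gamma e^\top w-\sum_{s\le t,\ X_s\ne z}(X_s^\top e)(X_s^\top w).$$
By Cauchy–Schwarz, the right side has absolute value at most $|U_t|+1+\beta\sqrt{J_t+1}=o(1/r)$. Condition (i) therefore yields $n_tz^\top w=S(n_t)+o(\sqrt n)$, uniformly in $t$.

Since $\|z\|_{A_t^{-1}}\le n_t^{-1/2}$, whenever $n\le n_t\le2n$ it follows that
$$z^\top(\widehat\theta_t-\theta_\star)\le-\frac{M-1}{2\sqrt n}+\frac\kappa{\sqrt n}=-\frac3{\sqrt n}\le-2\varepsilon .$$

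Finally, (iii) gives $R(T)\ge(T/2-n_T)\varepsilon/4$, while (3) and (13) give $R(T)=o(\varepsilon T)$. Hence $n_T\ge T/4\ge2n$. The plays of $z$ numbered $n+1,\dots,2n$ are the required rounds. ∎

### A.5 Proofs of Theorem 3(a), Theorem 3(b) and Corollary 4

Use the fixed arms
$$0,\qquad z=\delta e_1,\qquad b_\pm=(\pm e_1-e_2)/2 .$$
For part (b), add $\pm e_3,\dots,\pm e_d$. Suppose for a contradiction that $\mathbb ER(T)\le\bar R$ under each of
$$\theta^0=re_1+e_2/2,\qquad\theta^+=re_1/2,\qquad\theta^-=-re_1/2 .$$
Write $\xi_{x,t}$ for the perturbation of arm $x$. The first two steps hold for every sampler.

*Large perturbations are needed.* Under $\theta^0$, arm $z$ has mean $\varepsilon$, the arms $b_\pm$ have gaps at least $1/8$, and all other arms have mean zero. Lemma 7 applies with $e=e_1$. Let $F_t$ be the event that $X_t=z$ and $e_1^\top\widehat\theta_{t-1}\le-r$. Since a played arm must score at least as much as the zero arm,
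$$\sum_t\mathbb P_{\theta^0}(F_t)\ge c_0n,\qquad F_t\subseteq\{e_1^\top\xi_{z,t}\ge r\}.\tag{14}$$

*Large perturbations are costly.* Under $\theta^\pm$, arm $b_\pm$ has mean $r/4$ and all other arms have gaps at least $r/8$. Suppose $b_\pm^\top\xi_{b_\pm,t}\le-r/3$. Then either another arm is played, or $b_\pm$ is played with a nonnegative score. In the second case, its mean is overestimated by at least $r/12$. The regret assumption and (6) give
$$\sum_t\mathbb P_{\theta^\pm}\big(b_\pm^\top\xi_{b_\pm,t}\le-r/3\big)\le\frac{8\bar R}r+O\Big(\frac{\log T}{r^2}\Big)=O(\bar R/r).\tag{15}$$

**Theorem 3(a).** Take $q=2$. Since $e_1=b_+-b_-$ and $\nu_t$ is symmetric,
$$\nu_t(e_1^\top\xi\ge r)\le\nu_t(b_+^\top\xi\le-r/2)+\nu_t(b_-^\top\xi\le-r/2).$$
The law $\nu_t$ is the same under all three parameters. Thus (14) and (15) give $n=O(\bar R/r)$, contradicting (3). ∎

**Theorem 3(b).** Take $q=d\ge3$, since the case $d=2$ follows from (a). Here
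$$V_t=I_d+t\,\mathrm{diag}(1/2+\delta^2,\,1/2,\,2,\dots,2).$$
Write $\zeta_t=\|\zeta_t\|\omega$ with $\omega$ uniform on the sphere, and put $\rho_t=\|\zeta_t\|/\sqrt{(V_t)_{11}}$. Then $e_1^\top\xi_t=\rho_t\omega_1$, and $e_j^\top\xi_t=c_t\rho_t\omega_j$ for $j\ge3$, where $c_t\ge1/2$.

On $F_t$, one has $\rho_t\ge r$, and $z$ scores at least as much as each $\pm e_j$. Therefore
$$|e_j^\top\widehat\theta_{t-1}+c_t\rho_t\omega_j|\le\delta\rho_t\qquad(3\le j\le d).$$
Given $\mathcal H_t$ and $\rho_t$, these inequalities confine $(\omega_3,\dots,\omega_d)$ to a cube of side $4\delta$. This vector is uniform on the unit ball of $\mathbb R^{d-2}$. Hence
$$\mathbb P_{\theta^0}(F_t)=O(\delta^{d-2})\,\mathbb P(\rho_t\ge r).$$

Given $\|\zeta_t\|$, the variable $b_+^\top\xi_t$ is distributed as $\rho'\omega_1$ with $\rho'\ge\rho_t/\sqrt2$. Consequently,
$$\mathbb P(b_+^\top\xi_t\le-r/3)\ge\mathbb P(\omega_1\le-1/2)\,\mathbb P(\rho_t\ge r).$$
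Now (14) and (15) give $n=O(\delta^{d-2}\bar R/r)$, contradicting (3). ∎

**Corollary 4.** Take $q=2$, the four arms above, and Rademacher noise. Resampling success is independent of the accepted parameter draws and of the noise, so conditioning on it does not change their laws.

Every increment of $V_t^{\rm H}$ lies between $I_2/2$ and $2I_2$. Thus $tI_2/2\preceq V_t^{\rm H}\preceq2tI_2$. Also $A_t\preceq V_t^{\rm H}$ and $\gamma\|\check\theta_t\|^2\le\sum_{s\le t}Y_s^2\le4t$. By Lemma 1, `HCSA+TS` is a sampler with $\kappa=\sqrt{8/\gamma}$. Its first action may be arbitrary, which changes the counts by at most one.

For $t\ge2$, its perturbations have conditional law $\mathcal N(0,v_{t-1}^2(V_{t-1}^{\rm H})^{-1})$. Put $\rho_t=v_{t-1}/\sqrt{t-1}$. For every history, the standard deviation of $e_1^\top\xi_{z,t}$ is at most $\sqrt2\rho_t$, and that of $b_+^\top\xi_{b_+,t}$ is at least $\rho_t/2$. Since $1/\sqrt2>2/3$,
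$$\mathbb P_{\theta^0}(e_1^\top\xi_{z,t}\ge r)\le\mathbb P_{\theta^+}(b_+^\top\xi_{b_+,t}\le-r/3).$$
Again (14) and (15) contradict (3). ∎

### A.6 Proof of Theorem 3(c)

Let $m=\lfloor d/2\rfloor-1$, so that $q=m+2\ge3$. Work in $\mathbb R^{m+1}\times\mathbb R^{m+1}$, leaving one coordinate unused if $d$ is odd. Write $\xi'$ for the second block of $\xi$.

*Contexts.* Let $\mathcal P$ be a maximal $\delta$-separated subset of the unit sphere of $\mathbb R^{m+1}$ containing $e_1$ and $e_2$. Then $|\mathcal P|=\Theta(\delta^{-m})$.

For $p\in\mathcal P$, let $y_1(p),\dots,y_{2m}(p)$ list an orthonormal basis of $p^\perp$ and its negatives. Use coordinate vectors when $p\in\{e_1,e_2\}$. The arms with index $p$ are
$$x_j(p)=\tfrac12(p,y_j(p))\quad(j\in[2m]),\qquad z(p)=\tfrac12(p,\delta p).$$
For each $j\in[2m]$, an initial block of $\lfloor T/(4m)\rfloor$ rounds offers $\{x_j(p):p\in\mathcal P\}$, repeating arms to keep $K$ constant. The remaining rounds form a set $\mathcal T$ of size at least $T/2$ and offer all arms. Thus $K=O(\delta^{-m})=O(T^{1/3})$.

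*Parameters.* Suppose $\mathbb ER(T)\le\bar R$ for every $\theta_\star=\frac12(p,y)$ with $p\in\mathcal P$ and $\|y\|\le r$. Because $r\le\delta^3$, for large $T$ any arm with index $p'\ne p$ has gap at least
$$\tfrac14\big(\tfrac12\|p-p'\|^2-2r\big)\ge\tfrac1{16}\|p-p'\|^2.\tag{16}$$
The expected number of plays with a wrong index is therefore at most $16\bar R/\delta^2$.

Let $\mathcal E$ be the event that (4) holds and each $x_j(p)$ is played in at least half of its block. By Markov's inequality,
$$T\,\mathbb P(\mathcal E^c)=O(\bar R/\delta^2),$$
which is both $o(T)$ and $O(\bar R/r)$. On $\mathcal E$, relation (3) gives
$$|x_j(p)^\top(\widehat\theta_{t-1}-\theta_\star)|=O\big((\beta+\kappa)/\sqrt T\big)=o(\varepsilon)\qquad(t\in\mathcal T,\ j\in[2m]).\tag{17}$$

*Large perturbations are needed.* Fix $p$ and take $\theta_\star=\frac12(p,rp)$. Apply Lemma 7 with $z=z(p)$ and $e=(0,p)$. Its conditions hold as follows.

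- Condition (i) holds because $z^\top e=\delta/2$.
- For (ii), $x_j(p)^\top e=0$, and any arm $x$ with index $p'\ne p$ has $|x^\top e|\le\|p-p'\|/2$. Now use (16).
- For (iii), each $x_j(p)$ has gap $\varepsilon/4$ during $\mathcal T$, and (16) covers the other indices.

With probability at least $c_0/2$, both $\mathcal E$ and the conclusion of Lemma 7 hold. In each of the resulting $n$ rounds, $z(p)$ scores at least as much as every $x_j(p)$. By (17),
$$(z(p)-x_j(p))^\top\xi_t\ge2\varepsilon-\varepsilon/4-o(\varepsilon)\ge\varepsilon\qquad(j\in[2m]).$$
Equivalently, $\xi_t'$ belongs to
$$\mathcal C_p:=\Big\{w:\ \delta\,p^\top w\ge2\varepsilon+\max_j|y_j(p)^\top w|\Big\}.$$
Blindness therefore gives $\sum_{t\in\mathcal T}\nu_t(\xi'\in\mathcal C_p)\ge c_0n/2$ for every $p$.

A vector in $\mathcal C_p$ has norm at least $2r$ and makes an angle at most $\sqrt m\,\delta$ with $p$. Since $\mathcal P$ is $\delta$-separated, each vector belongs to $O(1)$ of these sets. Summing over $p$ gives
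$$\sum_{t\in\mathcal T}\nu_t(\|\xi'\|\ge2r)=\Omega(n\delta^{-m})=\Omega(n\delta^{2-q}).\tag{18}$$

*Large perturbations are costly.* Put $r'=r/\sqrt{m+1}$. If $\|\xi'\|\ge2r$, then $y^\top\xi'\le-2r'$ for one of the $2(m+1)$ signed coordinate vectors $y$.

Fix such a $y$, choose $p\in\{e_1,e_2\}$ orthogonal to it, and take $\theta_\star=\frac12(p,r'y)$. During $\mathcal T$, the arm $\frac12(p,y)$ is optimal and all other arms have gaps at least $r'/4$. On $\mathcal E$, its estimated advantage over $\frac12(p,-y)$ is $r'/2+o(\varepsilon)<2r'$, by (17). So on $\mathcal E$ it is not played when $y^\top\xi_t'\le-2r'$. Therefore
$$\sum_{t\in\mathcal T}\nu_t(y^\top\xi'\le-2r')\le4\bar R/r'+T\,\mathbb P(\mathcal E^c)=O(\bar R/r).$$
Summing over $y$ and comparing with (18) contradicts (3). ∎

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
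- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.
- M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *AISTATS*, 2017.
- S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.
- B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.
- K. Banihashem, M. Hajiaghayi, S. Shin and A. Slivkins. Bandit social learning under myopic behavior. *NeurIPS*, 2023.
- N. Cesa-Bianchi, C. Gentile, G. Lugosi and G. Neu. Boltzmann exploration done right. *NeurIPS*, 2017.
- D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2026.
- W. Kim. Adaptive data augmentation for Thompson sampling. arXiv:2506.14479, 2025.
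- W. Kim, G.-S. Kim and M. C. Paik. Doubly robust Thompson sampling with linear payoffs. *NeurIPS*, 2021.
- W. Ma, T. T. Cai and Y. Wei. Optimal regret–inference tradeoffs in bandits: a geometric characterization. arXiv:2612.06557, 2026.
- D. Simchi-Levi and C. Wang. Multi-armed bandit experimental design: online decision-making and adaptive inference. *AISTATS*, 2023.
- J. Tropp. User-friendly tail bounds for matrix martingales. Caltech technical report, 2011.
- C.-Y. Wei. Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818, 2026.
- F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. *Theoretical Computer Science*, 2013.
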